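# THE CRITICAL ANGLE FOR THE TWO-NEURON BIAS OF ReLU NETWORKS UNDER STEEPEST DESCENT

Claude

*Autonomous unpublished manuscript*

Phuong & Lampert (2021) showed that gradient flow collapses a two-layer ReLU network onto two max-margin neurons when the label-signed inputs make pairwise angles below $\pi/2$. We determine how much of this angle survives when each neuron instead follows continuous-time steepest descent in an arbitrary norm $N$, scaled so that $N\le\|\cdot\|_2$. The answer is an explicit critical angle $\alpha_N$. It equals $\pi/2$ only for multiples of the Euclidean norm, and it is $\arcsin(1/\sqrt d)$ for sign descent in dimension $d$.

Arbitrarily little above $\alpha_N$, we construct orthogonally separable datasets that networks of every width fail to fit, from every sufficiently small balanced or output-heavy initialisation. Below $\alpha_N$, wide random networks fit every dataset with high probability. They also collapse onto class-wise max-margin directions, provided the initialisation is sufficiently output-heavy and either $N$ is strictly convex or the updates are normalised. Finally, at angles $\alpha\gg1/\sqrt d$, sign descent on a wide network can reach zero loss with weights of rank $\Omega(\alpha^2d)$.

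## 1 INTRODUCTION

Orthogonally separable data is one of the few settings in which ReLU network training is understood from initialisation to convergence. Phuong & Lampert (2021) proved that gradient flow learns just two distinct neurons, one max-margin direction per class. Englert & Lazić (2022) removed their assumptions of small initialisation and spanning support vectors. For gradient flow, therefore, the result needs little beyond the angle condition on the data.

How far does it extend to other optimisers? The original paper gives a reason to ask. Its real-data experiment uses Adam, and finds more than two significant singular values, with neurons forming clusters rather than rays. The cause is left open.

General theory suggests a simple extension. For linear models, steepest descent in any norm maximises the margin in that norm (Gunasekar et al., 2018). For homogeneous networks that already fit the data, it approaches KKT points of the corresponding margin problem (Tsilivis et al., 2025). One might expect the two-neuron theorem to survive with only the notion of margin changed.

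We show that this is false for every non-Euclidean norm, and find the exact loss in angle. For a family of neuron-wise steepest descent flows that contains gradient flow and sign descent, we

- construct, arbitrarily little above a critical angle $\alpha_N$, datasets on which no width suffices from small balanced or output-heavy initialisation,

- prove that $\alpha_N$ is sharp: below it wide random networks fit the data, and the two-neuron limit holds under conditions on the initialisation and the flow,

- show that sign descent can fit orthogonally separable data while learning exponentially many distinct neurons.

The proofs turn on one property. Below the critical angle, a step that helps one example moves the neuron in the right direction for all examples. Just above it, this fails slightly. The main work is to show that an arbitrarily slight failure can exclude an example permanently, even after that example comes to dominate the loss.

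## 2 SETTING AND ASSUMPTIONS

The data are $(\mathbf x_i,y_i)\in(\mathbb R^d\setminus\{\mathbf0\})\times\{\pm1\}$ for $i\in[n]$, with $d\ge2$ and both labels present. We write $\mathbf z_i\triangleq y_i\mathbf x_i$, and $\|\cdot\|$ is the Euclidean norm.

**Aperture.** The *aperture* of a dataset is $\max_{i,k}\angle(\mathbf z_i,\mathbf z_k)$. A dataset of aperture below $\pi/2$ is orthogonally separable, and every orthogonally separable dataset has aperture at most $\pi/2$.

**Network and loss.** With $\rho(u)=\max\{u,0\}$ and $\boldsymbol\theta=(a_j,\mathbf w_j)_{j\in[p]}$, let

$$f_{\boldsymbol\theta}(\mathbf x)\triangleq\sum_{j=1}^pa_j\rho(\mathbf w_j^\top\mathbf x),\qquad \ell\triangleq\sum_{i=1}^n\ell_i,\qquad \ell_i\triangleq\log\big(1+e^{-y_if_{\boldsymbol\theta}(\mathbf x_i)}\big).$$

The matrix with rows $\mathbf w_j$ is $\mathbf W$. The *residuals* are $r_i\triangleq1/(1+e^{y_if_{\boldsymbol\theta}(\mathbf x_i)})=1-e^{-\ell_i}$. We call $\boldsymbol\theta$ *regular* if no $\mathbf w_j^\top\mathbf x_i$ is zero. At regular points, $-\nabla_{\mathbf w_j}\ell=a_j\mathbf g_j$ and $-\partial_{a_j}\ell=G_j$, where

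$$\mathbf g_j\triangleq\sum_{i:\,\mathbf w_j^\top\mathbf x_i>0}r_i\mathbf z_i,\qquad G_j\triangleq\sum_ir_iy_i\rho(\mathbf w_j^\top\mathbf x_i).$$

**Steepest directions.** Fix a norm $N$ on $\mathbb R^d$, scaled so that $N\le\|\cdot\|$, with dual norm $N_*$. For $\mathbf g\neq\mathbf0$ let

$$\mathcal J(\mathbf g)\triangleq\{\mathbf J: N(\mathbf J)=1,\ \mathbf J^\top\mathbf g=N_*(\mathbf g)\}=\partial N_*(\mathbf g).$$

Fix a tie-breaking rule $\Phi(\mathbf g)\in\mathcal J(\mathbf g)$ that depends only on the direction of $\mathbf g$, and set $\Phi(\mathbf0)=\mathbf0$. With $R\triangleq\max_{N(\mathbf J)=1}\|\mathbf J\|$, we have $\|\mathbf g\|\le N_*(\mathbf g)\le R\|\mathbf g\|$.

**Training.** Fix $s\in[0,1]$, with the convention $0^0=1$. At regular points, the update $V(\boldsymbol\theta)$ is

$$\dot a_j=|G_j|^s\operatorname{sign}G_j,\qquad \dot{\mathbf w}_j=N_*(a_j\mathbf g_j)^s\,\Phi(a_j\mathbf g_j).\tag{1}$$

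A *trajectory* is a locally absolutely continuous curve such that, for almost all $t$,

$$\dot{\boldsymbol\theta}\in\operatorname{conv}\Big\{\lim_kV(\boldsymbol\theta_k)\ \Big|\ \boldsymbol\theta_k\to\boldsymbol\theta,\ \boldsymbol\theta_k\text{ regular}\Big\}.\tag{2}$$

The right-hand side is upper semicontinuous, compact, convex and of linear growth, so trajectories exist for all time (Aubin & Cellina, 1984). Our results hold for every trajectory.

Up to a time change, (1) is steepest descent in the $\ell_q$ norm of the numbers $|a_j|,N(\mathbf w_j)$, where $q=1+1/s$. The family includes:

- gradient flow, with $N=\ell_2$ and $s=1$;
- $\ell_q$ steepest descent for $q\ge2$, with $N=\ell_q$;
- sign descent, with $N=\ell_\infty$, $s=0$ and $\Phi=\operatorname{sign}$;
- gradient flow with a first-layer preconditioner $\mathbf D\succeq\mathbf I$, with $N(\mathbf w)^2=\mathbf w^\top\mathbf D^{-1}\mathbf w$ and $s=1$.

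We call the updates *normalised* when $s=0$.

**Initialisation.** We always assume $a_j(0)\ne0$ and $\|\mathbf w_j(0)\|\le|a_j(0)|$. Equality is the *balanced* case, and strict inequality is the *output-heavy* case. An initialisation is *spherical* if the directions of the $\mathbf w_j(0)$ and the signs of the $a_j(0)$ are independent and uniform. The nonzero magnitudes may be arbitrary.

## 3 MAIN RESULT

Define the *critical angle* of $N$ as

$$\alpha_N\triangleq\frac\pi2-\max\{\angle(\mathbf g,\mathbf J):\mathbf g\ne\mathbf0,\ \mathbf J\in\mathcal J(\mathbf g)\}\in\Big(0,\frac\pi2\Big].$$

**Theorem 1** (Above the critical angle). *Let $\alpha_N<\alpha\le\pi/2$, $s\in[0,1]$ and $n\ge3$. There are a dataset of $n$ examples with aperture below $\alpha$, and constants $c_0,T>0$, with the following property. For every width $p$, every $\lambda$ with $p\lambda^2\le c_0$, and every initialisation with $\|\mathbf w_j(0)\|\le|a_j(0)|\in(0,\lambda]$,*

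$$y_nf_{\boldsymbol\theta(t)}(\mathbf x_n)\le0\qquad\text{for all }t\ge T\lambda^{1-s}.$$

*If $n\ge d+2$, this holds on a nonempty open set of datasets.*

For the converse, call a neuron *settled* if $a_j\mathbf w_j^\top\mathbf z_i>0$ for all $i$. A settled neuron is active exactly on the class that matches its sign. Following Englert & Lazić (2022), call an initialisation *live* if, for each class, some neuron of that sign is active on some example of that class. The class-wise max-margin directions are

$$\mathcal M_\pm\triangleq\operatorname*{arg\,max}_{N(\mathbf w)\le1}\ \min_{i:\,y_i=\pm1}\mathbf w^\top\mathbf x_i.$$

**Theorem 2** (Below the critical angle). *Let the dataset have aperture $\alpha<\alpha_N$, let $s\in[0,1]$, and put $\mu\triangleq\sin(\alpha_N-\alpha)$.*

*(a) If the initialisation contains a settled neuron of each sign, then $\ell\to0$.*

*(b) Suppose instead that the initialisation is live and $\|\mathbf w_j(0)\|<\mu|a_j(0)|$ for all $j$. Then $\ell\to0$, each $a_j$ keeps its sign $\sigma_j$, and each neuron either converges to a finite limit or settles. If $N$ is strictly convex or $s=0$, then for all $j$,*

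$$\operatorname{dist}\Big(\frac{\mathbf w_j(t)}{\|\boldsymbol\theta(t)\|},\ \mathbb R_+\mathcal M_{\sigma_j}\Big)\to0.\tag{3}$$

*If $s=0$, settled neurons also satisfy $|a_j(t)|/t\to1$ and $\operatorname{dist}(\mathbf w_j(t)/t,\mathcal M_{\sigma_j})\to0$, and two settled neurons of the same sign differ by a constant.*

A spherical initialisation of any scale satisfies the hypothesis of (a) with probability at least $1-2(1-\pi_0/2)^p$. Here $\pi_0>0$ is the Gaussian measure of $\{\mathbf w:\mathbf w^\top\mathbf z_i>0\ \forall i\}$. It is live with probability at least $1-2(3/4)^p$.

Theorem 1 applies to all sufficiently small spherical initialisations, however output-heavy. So $\alpha_N$ cannot be increased in either part of Theorem 2.

**Corollary 1.** *The threshold $\alpha_N$ equals $\pi/2$ if and only if $N$ is a multiple of the Euclidean norm. Every other flow in the family therefore fails on some orthogonally separable dataset, in the sense of Theorem 1. In particular:*

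| Method | $\sin\alpha_N$ |
|---|---|
| Preconditioner with condition number $\chi$ | $2\sqrt\chi/(1+\chi)$ |
| $\ell_q$ steepest descent, $2<q<\infty$ | $\Theta(d^{1/q-1/2})$ |
| Sign descent | $1/\sqrt d$ |

### 3.1 DISCUSSION OF ASSUMPTIONS

The scale of $N$ sets the ratio of the two layers' learning rates, and it does not affect $\alpha_N$. The convention $N\le\|\cdot\|$ holds without rescaling for every $\ell_q$ norm with $q\ge2$.

The lost example in Theorem 1 has a small norm $\delta$, but this only serves as a weight. The proof uses nothing about its residual except $0<r_n<1$. We may therefore give it unit norm and repeat each other example $1/\delta$ times, which rescales time. Starting from the three-point construction below, this gives a counterexample with unit-norm inputs.

The output-heavy condition in Theorem 2(b) replaces conservation of balancedness, which is not available for general $N$. We do not prove (3) for balanced initialisation, where our positive result is part (a). Our results also do not cover momentum methods such as Adam, or matrix norms that couple the neurons' update directions.

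## 4 PROOF SKETCH

We state the intermediate lemmas here and prove them in Appendix B. For a single neuron with $a\ne0$, write $A=|a|$ and $\tilde{\mathbf w}=\operatorname{sign}(a)\,\mathbf w$.

### 4.1 ABOVE THE CRITICAL ANGLE: TWO TRAPS

We start with two nearby directions such that learning the first pushes a neuron away from the second.

**Lemma 1.** *If $\alpha_N<\pi/2$ and $\epsilon>0$, there are unit vectors $\mathbf u,\mathbf v$ such that $\angle(\mathbf u,\mathbf v)<\alpha_N+\epsilon$, the set $\mathcal J(\mathbf u)$ is a single point $\mathbf J_0$, and $\mathbf J_0^\top\mathbf v<0$.*

Set $\kappa\triangleq1/(16R)$ and $\xi\triangleq\kappa/(36R^2)$. Choose $0<\epsilon\le\xi/(2R)$ with $\alpha_N+\epsilon<\alpha$, and take $\mathbf u,\mathbf v$ from Lemma 1.

**Definition 1** ($\delta$-dataset). *A $\delta$-dataset consists of*

- *$n-1$ core examples with $\|\mathbf z_i-\mathbf u\|<\delta$ and $\mathbf0\in\operatorname{conv}\{\mathbf x_i:i<n\}$, and*
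- *one positive example $\mathbf x_n=\delta\mathbf v'$ with $\|\mathbf v'-\mathbf v\|<\delta$.*

The simplest one is $\{(\mathbf u,+1),(-\mathbf u,-1),(\delta\mathbf v,+1)\}$. For small $\delta$, every $\delta$-dataset has aperture below $\alpha_N+\epsilon$.

For a neuron, put $b\triangleq\min_{i<n}\tilde{\mathbf w}^\top\mathbf z_i$ and $c\triangleq\mathbf w^\top\mathbf v'$. Define the *traps*

$$\mathcal T_+\triangleq\{a>0,\ b>0,\ c<0\},\qquad \mathcal T_-\triangleq\{a<0,\ b>0,\ c<\kappa\min(A,b)\}.$$

A neuron in either trap contributes a nonpositive amount to $f_{\boldsymbol\theta}(\mathbf x_n)$.

**Lemma 2.** *For small enough $\delta$, a neuron in a trap stays there forever, whatever the residuals are.*

The trap $\mathcal T_-$ is the delicate one. Its neurons can be active on $\mathbf x_n$, which then pushes their output weights towards a sign change. We show that the activation is always lost before the sign can change.

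**Lemma 3.** *There is $T>0$ such that the following holds for all small enough $\delta$. If $\|\mathbf w(0)\|\le A(0)$ and all core residuals are at least $1/4$ until time $TA(0)^{1-s}$, then the neuron is in a trap at that time.*

### 4.2 BELOW THE CRITICAL ANGLE: SETTLING

Let the aperture be $\alpha<\alpha_N$, and put $\hat{\mathbf z}_i=\mathbf z_i/\|\mathbf z_i\|$. Every nonzero $\mathbf g$ in the cone generated by the $\mathbf z_k$ is within angle $\alpha$ of each $\mathbf z_i$. Every $\mathbf J\in\mathcal J(\mathbf g)$ is within angle $\pi/2-\alpha_N$ of $\mathbf g$, and has $\|\mathbf J\|\ge1$. Hence

$$\mathbf J^\top\hat{\mathbf z}_i\ge\mu\qquad\text{for all }i.\tag{4}$$

This inequality takes over the role of orthogonal separability.

**Lemma 4.** *If $\alpha<\alpha_N$, a settled neuron stays settled and its $A$ is nondecreasing. If a neuron has $\|\mathbf w(0)\|<\mu A(0)$, then $A$ stays bounded away from zero, and the neuron either settles or follows a path of finite length.*

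**Lemma 5.** *Suppose $\alpha<\alpha_N$, $\ell\to0$, and every neuron either settles or follows a path of finite length. Then the directional conclusions of Theorem 2(b) hold, under the conditions on $N$ and $s$ stated there.*

### 4.3 PROOFS OF THEOREMS 1 AND 2

*Proof of Theorem 1.* Take $T$ from Lemma 3, and a $\delta$-dataset with $\delta$ small enough for Lemmas 2 and 3. Since $r_i<1$ and $\|\mathbf x_i\|\le2$, eq. (1) gives

$$|\dot a_j|+\|\dot{\mathbf w}_j\|\le C(|a_j|+\|\mathbf w_j\|)^s,$$

where $C$ depends only on $n$ and $R$. Rescale the weights by $\lambda$ and time by $\lambda^{1-s}$. Grönwall's inequality then gives $|a_j|+\|\mathbf w_j\|\le L\lambda$ on $[0,T\lambda^{1-s}]$, with $L$ independent of $p$ and $\lambda$.

Put $c_0=1/(2L^2)$. On this interval $|f_{\boldsymbol\theta}(\mathbf x_i)|\le2pL^2\lambda^2\le1$, so $r_i\ge1/4$. By Lemma 3, neuron $j$ is in a trap at time $T|a_j(0)|^{1-s}\le T\lambda^{1-s}$. By Lemma 2 it never leaves. Hence $f_{\boldsymbol\theta(t)}(\mathbf x_n)\le0$ for $t\ge T\lambda^{1-s}$.

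For $n\ge d+2$, let $d$ positive core examples form a small simplex centred at $\mathbf u$ in the hyperplane $\mathbf u+\mathbf u^\perp$. Let the other core examples be $(-\mathbf u,-1)$. Then $\mathbf0$ is interior to the convex hull of the core, so all nearby datasets are also $\delta$-datasets. $\square$

*Proof of Theorem 2.* (a) For almost all $t$,

$$-\dot\ell=\sum_j\Big[\dot a_jG_j+a_j\dot{\mathbf w}_j^\top\sum_{i:\,\mathbf w_j^\top\mathbf x_i>0}r_i\mathbf z_i\Big].$$

By Lemma A.1 and (4), every bracket is nonnegative. A neuron that is settled at time $0$ contributes at least $(A_jN_*(\mathbf g_j))^{1+s}$. Here $A_j\ge A_j(0)$ by Lemma 4, and $N_*(\mathbf g_j)\ge\mu\sum r_i\|\mathbf z_i\|$ by (4), where the sum runs over its class. With one such neuron of each sign, there is $c_1>0$ such that

$$\dot\ell\le-c_1(\max_ir_i)^{1+s}\le-c_1(1-e^{-\ell/n})^{1+s}.$$

Therefore $\ell\to0$.

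(b) Lemma 4 applies to all neurons, so signs are constant. Take a positive neuron that is initially active on a positive example $\mathbf x_i$. By (4) it stays active on $\mathbf x_i$.

Suppose no positive neuron settles. Then all positive neurons are bounded, so $f_{\boldsymbol\theta}(\mathbf x_i)$ is bounded above and $r_i$ is bounded away from zero. By Lemma A.1 and (4), the chosen neuron's pre-activation on $\mathbf x_i$ then grows at least linearly, a contradiction.

So some positive neuron settles, and likewise some negative neuron. The argument for (a), started at that time, gives $\ell\to0$. Lemmas 4 and 5 give the remaining claims. $\square$

## 5 AN EXAMPLE WITH MANY NEURONS

Theorem 1 breaks the two-neuron result by making training fail. The result can also break when training succeeds.

**Theorem 3.** *Let $m\ge2$, $k\ge4$ and $d\ge1+2mk$. There is an orthogonally separable dataset of $m+1$ examples, with aperture at most $13/\sqrt k$, on which sign descent behaves as follows. From a spherical initialisation of any scale, with probability tending to one as $p\to\infty$, the loss tends to zero, and every limit point of $\mathbf W(t)/\|\mathbf W(t)\|_F$ has rank at least $m$ and at least $2^m-1$ pairwise non-parallel nonzero rows.*

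For $C/\sqrt d\le\alpha\le\pi/2$, with $C$ a large absolute constant, take $k=\lceil169/\alpha^2\rceil$. This gives rank $\Omega(\alpha^2d)$ and $2^{\Omega(\alpha^2d)}$ directions at aperture at most $\alpha$. Extra directions thus appear within a constant factor of the critical angle. On the same data, gradient flow from a live balanced initialisation learns only two (Englert & Lazić, 2022).

*Proof.* **Dataset.** Take a coordinate vector $\mathbf e$ and disjoint blocks $\mathcal B_l,\mathcal C_l$, $l\in[m]$, each consisting of $k$ further coordinates. The negative example is $\mathbf x_0=-\mathbf e$. The positive examples are

$$\mathbf x_l=\mathbf e+\frac1k\Big(6\cdot\mathbf1_{\mathcal B_l}+2\cdot\mathbf1_{\mathcal C_l}-\frac1{2m}\sum_{l'\ne l}\mathbf1_{\mathcal C_{l'}}\Big).$$

Then $\mathbf x_l^\top\mathbf x_{l'}\ge1-2/(mk)>0$ and $\mathbf x_l^\top\mathbf x_0=-1$. Also $\|\mathbf x_l-\mathbf e\|^2\le41/k$, which gives the aperture bound and $\|\mathbf x_l\|<27/8$.

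**Velocities.** Consider an elementary velocity with nonempty pattern $I$ (Lemma A.1). Then $\dot{\tilde{\mathbf w}}$ is a limit of sign vectors of positive combinations of $\{\mathbf z_i\}_{i\in I}$. It equals $1$ on $\mathbf e$ and $\mathbb 1\{l\in I\}$ on $\mathcal B_l$. It equals $-1$ on $\mathcal C_l$ if $I$ contains a positive example but not $l$. Consequently,

$$\dot{\tilde{\mathbf w}}^\top\mathbf x_l\ge\tfrac92\ \text{ if }l\in I,\qquad \dot{\tilde{\mathbf w}}^\top\mathbf x_l\le-\tfrac12\ \text{ if }l\notin I\text{ and }I\cap[m]\ne\emptyset.\tag{5}$$

**Signs are constant.** While $A>0$, put $\tau(t)=(\tilde{\mathbf w}(t)-\tilde{\mathbf w}(0))^\top\mathbf e$. Then $0\le\dot\tau\le1$ and $\dot A\ge-\dot\tau$. Moreover, $\dot\tau=1$ whenever some pre-activation is positive. Almost surely,

$$\tau_*\triangleq\max\{|\mathbf w(0)^\top\mathbf e|,\tfrac34\|\mathbf w(0)\|\}<A(0).$$

A positive neuron's pre-activation on $\mathbf x_0$ falls at unit rate while it is positive. By (5), a negative neuron's pre-activation on $\mathbf x_l$ falls at rate at least $9/2$ while it is positive. So from time $\tau_*$ on, the neuron has no positive pre-activation on the opposite class.

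Once $\tau>\tau_*$, we have $\tilde{\mathbf w}^\top\mathbf e>0$. A negative neuron is then active on $\mathbf x_0$, so $\dot A=1$. A positive neuron is then strictly inactive on $\mathbf x_0$, so $G\ge0$ at all nearby states and $\dot A\ge0$. Hence $A\ge A(0)-\tau_*>0$ forever.

**Conclusion.** The $\mathbf x_l$, $l\in[m]$, are linearly independent. So with probability tending to one, every nonempty $S\subseteq[m]$ is the initial set of active positive examples of some positive neuron, and some negative neuron is initially active on $\mathbf x_0$.

By (5), these positive neurons keep their sets $S$. Their output weights and their activations on $S$ eventually grow at least linearly, and the same holds for the negative neuron on $\mathbf x_0$. Contributions of the wrong sign vanish after finite time, so $\ell\to0$.

For the neuron with set $S$, the coordinates of $\mathbf w(t)/t$ on $\mathcal B_l$ tend to $\mathbb 1\{l\in S\}$. Since $\|\mathbf W(t)\|_F=\Theta(t)$, the claims about rank and directions follow. $\square$

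## 6 RELATED WORK

After Phuong & Lampert (2021), Wang & Pilanci (2022) proved that the two-neuron limit has globally optimal margin. Min et al. (2024) quantified the alignment phase, and Min et al. (2025) treated several classes. Englert & Lazić (2022) proved the binary result for every live balanced initialisation. All of these concern Euclidean gradient flow.

Gunasekar et al. (2018) analysed steepest descent for linear classifiers, where linear separability suffices in every norm. Tsilivis et al. (2025) obtained KKT limit points for homogeneous networks, assuming that the loss becomes small at some time. Gronich & Vardi (2026) study related margin biases of Adam and Muon on smooth homogeneous networks. For our flows, Theorems 1 and 2(a) locate the aperture up to which small loss is guaranteed.

Closest to Theorem 3 is Vasudeva et al. (2025). On a planar Gaussian mixture, with fixed output weights and a linear population loss, they show that sign descent learns more directions than gradient flow. Our example uses the logistic loss, trains both layers, and has an unbounded number of directions at arbitrarily small aperture. Giving examples private coordinates to mislead sign-like methods goes back to Wilson et al. (2017).

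Closest to Theorem 1 is Boursier & Flammarion (2024), who show that early alignment (Maennel et al., 2018) can prevent arbitrarily wide networks from fitting a small regression dataset by gradient flow. They also use output-heavy initialisation to preserve signs. Our datasets are ones that gradient flow provably fits, and they approach an exact threshold in every norm.

We borrow two further ideas. Antipodal examples make the early dynamics nearly linear, as in Lyu et al. (2021). The proof of Lemma 5 adapts the smoothed-margin argument of Lyu & Li (2020) and Tsilivis et al. (2025).

## 7 CONCLUSION

The right angle in orthogonal separability is shared between the data and the optimiser. For neuron-wise steepest descent, the aperture and the largest deflection of the gradient must sum to less than $\pi/2$ for our guarantees to hold, and any excess admits a counterexample at every width.

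Sign descent alone can also produce equal-norm clusters (Theorem 2(b)) and rank above two (Theorem 3). These are the two effects that Phuong & Lampert observed under Adam. Whether the optimiser caused them in that experiment remains open.

## A BASIC LEMMAS

We call the limits in (2) *elementary velocities*. A convex inequality that holds for all of them holds for $\dot{\boldsymbol\theta}$. We also use that the minimum of finitely many absolutely continuous functions has, almost everywhere, the derivative of any function attaining it.

Let $\operatorname{Sign}$ be the set-valued sign, with $\operatorname{Sign}0=[-1,1]$.

**Lemma A.1.** *Let the aperture be below $\pi/2$. For each elementary velocity and each neuron with $a\neq0$, there is a* pattern *$I$, which is the neuron's activation set at some regular point and satisfies*

$$\{i:\mathbf w^\top\mathbf x_i>0\}\subseteq I\subseteq\{i:\mathbf w^\top\mathbf x_i\ge0\}.$$

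*If $I=\emptyset$, the neuron's velocity is zero. Otherwise put $\mathbf g=\sum_{i\in I}r_i\mathbf z_i$, $H=\tilde{\mathbf w}^\top\mathbf g$ and $\nu=(AN_*(\mathbf g))^s$. Then*

$$\dot{\tilde{\mathbf w}}=\nu\mathbf J\ \text{ for some }\mathbf J\in\mathcal J(\mathbf g),\qquad \dot A\in|H|^s\operatorname{Sign}H.\tag{6}$$

*Proof.* Pass to a subsequence of $\boldsymbol\theta_k$ on which the activation set is constant, and call it $I$. If $I$ is empty, both updates in (1) vanish. Otherwise $\mathbf g\ne\mathbf0$ by the aperture condition, and $H=\operatorname{sign}(a)G$. Now take limits in (1), using that $\mathcal J$ has a closed graph and $\mathcal J(-\mathbf g)=-\mathcal J(\mathbf g)$. $\square$

## B PROOFS OF MAIN RESULTS

### B.1 PROOF OF LEMMA 1

We may assume $\epsilon$ is small. Let the unit vector $\mathbf g$ and $\mathbf J\in\mathcal J(\mathbf g)$ make the maximal angle $\pi/2-\alpha_N>0$. In their plane, rotate $\mathbf g$ away from $\mathbf J$ by $\alpha_N+\epsilon/2$ to obtain $\mathbf v$. Then $\mathbf J^\top\mathbf v<0$.

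The subdifferential of a finite convex function is the convex hull of the limits of its gradients at nearby points of differentiability (Rockafellar, 1970, Theorem 25.6). So there are points $\mathbf u$ arbitrarily close to $\mathbf g$ where $N_*$ is differentiable and $\nabla N_*(\mathbf u)^\top\mathbf v<0$. Take one close enough to $\mathbf g$ and normalise it. $\square$

### B.2 PROOF OF LEMMA 2

Take $\delta\le\epsilon$ small enough that the aperture is below $\alpha_N+\epsilon$. The core contains both labels, since its convex hull contains $\mathbf0$. When $b>0$, the active core examples are exactly those of the neuron's sign. So in (6),

$$\mathbf g=P\mathbf u'+Q\mathbf v',\qquad P>0,\quad Q\ge0,\quad \mathbf u'\in\operatorname{conv}\{\mathbf z_i:i<n\},$$

and $Q=0$ if $c<0$. The vectors $\mathbf u',\mathbf v'$ have norms in $[1/2,2]$ and positive inner product. Hence

$$\tfrac12\max(P,Q)\le N_*(\mathbf g)\le2R(P+Q).\tag{7}$$

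The angle from $\mathbf J$ to $\mathbf v'$, or to any $\mathbf z_i$, is at most $\pi/2+\epsilon$. So for $i<n$,

$$\mathbf J^\top\mathbf v'\ge-\xi,\qquad \mathbf J^\top\mathbf z_i\ge-\xi,\qquad|\mathbf J^\top(\mathbf z_i-\mathbf u')|\le2R\delta\le\xi.\tag{8}$$

If $Q=0$, then $\mathbf J^\top\mathbf z_i\ge N_*(\mathbf u')-\xi>0$ and $H\ge Pb>0$. Thus

$$b>0\text{ and }c<0\quad\Longrightarrow\quad A\text{ and }b\text{ are increasing}.\tag{9}$$

**The positive trap.** Here $Q=0$ and $\mathbf J\in\mathcal J(\mathbf u')$. As $\delta\to0$, all such $\mathbf J$ tend to $\mathbf J_0$. So $\mathbf J^\top\mathbf v'<0$ for small $\delta$, and $c$ decreases. Together with (9), this shows that $\mathcal T_+$ is invariant.

**The negative trap.** Here $\dot c=-\nu\mathbf J^\top\mathbf v'$ and $H\ge Pb-Qc$. We claim that

$$\Lambda\triangleq\kappa\min(A,b)-c$$

is nondecreasing inside $\mathcal T_-$.

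From $\mathbf J^\top\mathbf g=N_*(\mathbf g)\ge(P+Q)/4$ we get $\max(\mathbf J^\top\mathbf u',\mathbf J^\top\mathbf v')\ge1/4$. By (8), for each $i<n$,

$$\frac{d}{dt}\big(\kappa\tilde{\mathbf w}^\top\mathbf z_i-c\big)=\nu\mathbf J^\top(\kappa\mathbf z_i+\mathbf v')\ge\nu\Big(\frac\kappa4-2\xi\Big)\ge0.$$

It remains to show $\kappa\dot A\ge\dot c$ when $A\le b$. In that case $c<\kappa A\le\kappa b$, and there are two possibilities.

- If $Q\le8RP$, then $H\ge Pb-8RP\kappa b=Pb/2$, so $\dot A\ge(PA/2)^s$. By (7), $\nu\le(18R^2PA)^s\le36R^2(PA/2)^s$. Hence $\dot c\le\xi\nu\le\kappa\dot A$.

- If $Q>8RP$, then (7) gives $\mathbf J^\top\mathbf v'\ge(Q/2-2RP)/Q\ge1/4$ and $\nu\ge(AQ)^s/2$. So $\dot c\le-(AQ)^s/8$. Also $H\ge-QA$, so $\dot A\ge-(AQ)^s$. Since $\kappa\le1/8$, again $\dot c\le\kappa\dot A$.

This proves the claim. Now let the neuron be in $\mathcal T_-$ at time $t_0$. While it remains there, $\Lambda\ge\Lambda(t_0)>0$. Whenever $\min(A,b)<\Lambda(t_0)/\kappa$, we have $c<0$, and so $\min(A,b)$ increases by (9). Thus $A$, $b$ and $\Lambda$ all stay bounded away from zero, and the neuron never reaches the boundary of $\mathcal T_-$. $\square$

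### B.3 PROOF OF LEMMA 3

Regard the residuals as given functions of time. Dividing the neuron by $A(0)$ and time by $A(0)^{1-s}$ preserves (6) and both traps. So assume $A(0)=1$.

Put $n_0=N_*(\mathbf u)\ge1$. If $n_0=1$, then $\mathbf u$ minimises $N_*-\|\cdot\|$, which forces $\mathbf J_0=\mathbf u$. This contradicts $\mathbf J_0^\top\mathbf v<0<\mathbf u^\top\mathbf v$. Hence $E_0\triangleq1-1/n_0$ lies in $(0,1)$.

Since $\mathbf0$ is in the convex hull of the core, every activation set at a regular point contains a core example. So in (6),

$$\mathbf g=P(\mathbf u+\boldsymbol\eta),\qquad P\in[1/4,n],\qquad\|\boldsymbol\eta\|\le9\delta.$$

Put $\beta=\tilde{\mathbf w}^\top\mathbf u/n_0$. As $\delta\to0$, all limiting velocities at states with $A>0$ lie in the convex set described by

$$\dot{\tilde{\mathbf w}}=\zeta A^s\mathbf J_0,\qquad\dot A\in\zeta|\beta|^s\operatorname{Sign}\beta,\qquad\zeta\in[1/4,nR].\tag{10}$$

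**The limiting system.** Along a solution of (10), $\dot\beta=\zeta A^s>0$. So $\beta$ vanishes at most once, and differentiation shows that $A^{1+s}-|\beta|^{1+s}$ is constant. Since $|\beta(0)|\le1/n_0$, this constant is at least $E_0$. Therefore

$$A\ge\max(E_0,|\beta|),\qquad\beta(t)\ge E_0t/4-1,\qquad\|\tilde{\mathbf w}-\beta\mathbf J_0\|\le1+R.$$

For the limiting data $\mathbf z_i=\mathbf u$ and $\mathbf v'=\mathbf v$, we have $b=n_0\beta$. Once $\beta>0$,

- a positive neuron has $c\le\beta\,\mathbf J_0^\top\mathbf v+1+R$;
- a negative neuron has $\kappa\min(A,b)-c\ge(\kappa-\xi)\beta-1-R$, because $\mathbf J_0^\top\mathbf v\ge-\xi$.

So there is a single $T$ at which every such solution satisfies the strict inequalities defining its trap.

**Small $\delta$.** Suppose the lemma fails for this $T$ along a sequence $\delta_k\to0$. Pass to a subsequence on which the neuron's initial sign is constant. By the Grönwall bound in Section 4.3, the paths are uniformly bounded and Lipschitz on $[0,T]$. So a further subsequence converges uniformly.

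The right-hand side of (10) is convex and upper semicontinuous. By the convergence theorem for differential inclusions (Aubin & Cellina, 1984), the limit therefore solves (10) as long as $A>0$. Since $A\ge E_0$, it does so on all of $[0,T]$. The strict trap inequalities at time $T$ then hold for large $k$, a contradiction. $\square$

### B.4 PROOF OF LEMMA 4

In this proof let $b=\min_i\tilde{\mathbf w}^\top\hat{\mathbf z}_i$, so a neuron is settled exactly when $b>0$. For a nonempty pattern $I$, put $P=\sum_{i\in I}r_i\|\mathbf z_i\|$. By (4) and (6),

$$\nu\ge(\mu AP)^s,\qquad\dot{\tilde{\mathbf w}}^\top\hat{\mathbf z}_i\ge\mu\nu\ \text{ for all }i,\qquad H\ge Pb.\tag{11}$$

So $b$ is nondecreasing, and $A$ increases when $b>0$. This proves the first claim.

Now let $E=\mu A(0)+b(0)>0$. While $A>0$ and $\mu A+b>0$, eq. (11) gives $H\ge-\mu AP$, and hence $\dot A\ge-\nu$. So $\mu A+b$ is nondecreasing. Whenever $A<E/\mu$, it follows that $b>0$ and $A$ increases. Thus $A\ge\min\{A(0),E/\mu\}$ forever.

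If the neuron never settles, then $b\le0$ throughout. Since $\dot b\ge\mu N(\dot{\mathbf w})$, the path of $\mathbf w$ has finite length. Then $|H|\le P\|\mathbf w\|$ and the lower bound on $A$ give $|\dot A|\le C\nu$ for each elementary velocity, with a constant $C$. So $|\dot A|\le C\dot b/\mu$, and the path of $a$ has finite length too. $\square$

### B.5 PROOF OF LEMMA 5

We treat the positive class; the negative class is symmetric. Start at a time after which no further neuron settles. Let $\boldsymbol\phi$ collect the settled positive neurons, and put $\mathbf B=\sum_ja_j\mathbf w_j$, summed over these neurons. Below, $i$ ranges over positive examples. We have

$$f_{\boldsymbol\theta}(\mathbf x_i)=\mathbf B^\top\mathbf x_i+o_i(t),$$

where each $o_i$ has bounded variation.

Let $|\boldsymbol\phi|$ be the $\ell_q$ norm of the numbers $|a_j|,N(\mathbf w_j)$, with $q=1+1/s$, and let $|\cdot|_*$ be its dual. Put

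$$\bar{\mathbf x}=\frac{\sum_ir_i\mathbf x_i}{\sum_ir_i},\qquad\mathbf h=(\mathbf w_j^\top\bar{\mathbf x},\ a_j\bar{\mathbf x})_j.$$

Then $\langle\mathbf h,\boldsymbol\phi\rangle=2\mathbf B^\top\bar{\mathbf x}$. By (6) and the convexity of $\mathcal J(\bar{\mathbf x})$,

$$\dot{\mathbf B}^\top\bar{\mathbf x}=\langle\mathbf h,\dot{\boldsymbol\phi}\rangle=|\mathbf h|_*|\dot{\boldsymbol\phi}|.$$

**Growth.** Parametrise by the arc length $\tau=\int|\dot{\boldsymbol\phi}|\,dt$, which is unbounded because $\ell\to0$. By (4), each $\sum_j(a_j+\mathbf w_j^\top\hat{\mathbf z}_i)$ grows at rate at least $\mu$ in $\tau$. Hence $|\boldsymbol\phi|$ and $|\mathbf h|_*$ are both $\Theta(\tau)$.

Let $F=-\log\sum_i\ell_i$. Since $r_i=1-e^{-\ell_i}$,

$$\frac{dF}{d\tau}=\big(1-O(e^{-F})\big)|\mathbf h|_*+\text{an integrable term},$$

so $F=\Theta(\tau^2)$. Both $r_i$ and $\ell_i$ are $\Theta(e^{-\mathbf B^\top\mathbf x_i})$, which gives

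$$F=\min_i\mathbf B^\top\mathbf x_i+O(1)=\mathbf B^\top\bar{\mathbf x}+O(1).\tag{12}$$

**Alignment.** The ratio $\psi=|\mathbf h|_*|\boldsymbol\phi|/\langle\mathbf h,\boldsymbol\phi\rangle$ is at least $1$ and is bounded. By (12),

$$\frac d{d\tau}\log\frac F{|\boldsymbol\phi|^2}\ge\frac{2(\psi-1)}{|\boldsymbol\phi|}+\text{an integrable term}.$$

As $F/|\boldsymbol\phi|^2$ is bounded, $\int^\infty(\psi-1)\,d\log\tau<\infty$. Moreover, $\boldsymbol\phi/|\boldsymbol\phi|$ is Lipschitz in $\log\tau$. So each of its limit points $\boldsymbol\phi^*=(a_j^*,\mathbf w_j^*)_j$ is attained along a sequence with $\psi\to1$. Pass to a subsequence with $\bar{\mathbf x}\to\mathbf x^*\in\operatorname{conv}\{\mathbf x_i\}$.

Equality in Hölder's inequality has two consequences. If $a_j^*>0$, then $\mathbf w_j^*\in N(\mathbf w_j^*)\mathcal J(\mathbf x^*)$. If $a_j^*=0$, then $\mathbf w_j^{*\top}\mathbf x^*=0$. In the latter case $\mathbf w_j^*=\mathbf0$, because (4) gives $\mathbf w_j^{*\top}\hat{\mathbf z}_i\ge\mu N(\mathbf w_j^*)$.

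**Optimality.** Let $\mathbf B^*=\sum_ja_j^*\mathbf w_j^*$, which is nonzero since $F=\Theta(\tau^2)$. By (12),

$$\min_i\mathbf B^{*\top}\mathbf x_i=\mathbf B^{*\top}\mathbf x^*=N_*(\mathbf x^*)\sum_ja_j^*N(\mathbf w_j^*)\ge N_*(\mathbf x^*)N(\mathbf B^*).$$

Every $\mathbf w$ satisfies $\min_i\mathbf w^\top\mathbf x_i\le\mathbf w^\top\mathbf x^*\le N_*(\mathbf x^*)N(\mathbf w)$. Hence $\mathbf B^*/N(\mathbf B^*)\in\mathcal M_+$.

If $N$ is strictly convex, then $\mathcal J(\mathbf x^*)$ is a single point. Every $\mathbf w_j^*$ is then a nonnegative multiple of $\mathbf B^*$, which gives (3).

If $s=0$, all settled positive neurons have the same velocity in (1), and hence in (2), with $\dot a_j=1$. Their differences are therefore constant, and $|\boldsymbol\phi|=t+O(1)$. So $a_j^*=1$, and all $\mathbf w_j^*$ equal the same positive multiple of $\mathbf B^*$. Equality in Hölder's inequality with $q=\infty$ gives $N(\mathbf w_j^*)=1$, so $\mathbf w_j^*\in\mathcal M_+$.

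Finally, neurons that never settle are bounded, so they satisfy (3) trivially. $\square$

### B.6 PROOF OF COROLLARY 1

If $\alpha_N=\pi/2$, then $\partial N_*(\mathbf g)$ is a single multiple of $\mathbf g$ for every $\mathbf g\ne\mathbf0$. So $N_*$ is constant on the unit sphere, and $N$ is a multiple of the Euclidean norm. The converse is immediate.

In general, $\sin\alpha_N$ is the minimum of $\mathbf J^\top\mathbf g/(\|\mathbf J\|\|\mathbf g\|)$ over $\mathbf J\in\mathcal J(\mathbf g)$, which is at least $1/R$.

- For a preconditioner, $\mathbf J$ is parallel to $\mathbf D\mathbf g$. The minimum is $2\sqrt\chi/(1+\chi)$ by Kantorovich's inequality.
- For $\ell_q$, we have $R=d^{1/2-1/q}$. Take $\mathbf J\propto(1,t,\dots,t)$ and $\mathbf g=(1,t^{q-1},\dots,t^{q-1})$ with $t=(d-1)^{-1/q}$. This gives the upper bound $2(d-1)^{1/q-1/2}$.
- For $\ell_\infty$, we have $R=\sqrt d$. The bound $1/R$ is attained by $\mathbf g=\mathbf e_1$ and $\mathbf J=(1,\dots,1)$. $\square$
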